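\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cercle}{\mathbb S^1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title[Censored circular data with unrecorded windows]{Exact adaptive density estimation for censored circular data with unrecorded windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conanec, Lacour and Pham Ngoc found the minimax rate for estimating a Sobolev density from censored circular data. Their estimator needs the observation window of every individual. We construct an estimator that sees a censoring arc only when the arc hides the observation, and we allow any mechanism of coarsening at random by arcs with finite intensity. Under their positivity assumption, it satisfies an oracle inequality with leading constant $1+\varepsilon$ and remainder of order $1/n$ for every square integrable density. We determine the exact asymptotic minimax risk over their Sobolev classes for every smoothness $\beta>0$, and show that the estimator attains it adaptively. Hence knowing all the windows, or even their law, brings no gain at first order. The main step is a bound, uniform in the sample size, on the total squared distance between the weights of the nonparametric maximum likelihood estimator and the unknown inverse probability weights.
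\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Angles, orientations and times of day take their values on a circle, and their analysis has its own methods (Mardia \& Jupp \cite{MJ}). Such data are censored when the recording device is blind on part of the circle. If an event occurs while a monitor is switched off, one learns only the arc in which it fell. Jammalamadaka \& Mangalam introduced this scheme, called middle censoring, on the line \cite{JM03} and on the circle \cite{JM09}. In their formulation an observation is either an exact value or an arc containing the value.

Earlier nonparametric work on data of this form is mostly about the distribution function. It relies on the self-consistent estimators of Efron \cite{Efron} and Turnbull \cite{Turnbull}. Consistency or weak convergence for these estimators and their variants is proved under various conditions in \cite{Huang,YWL,JM03,JI}.

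Density estimation on the circle was taken up by Conanec \cite{Conanec}, and then by Conanec, Lacour \& Pham Ngoc \cite{CLP}, whose paper is our starting point. Let $\sigma(x)$ be the probability that a value equal to $x$ is observed exactly, and suppose that $\sigma\ge\sigma_0>0$. For a bounded density $f$, Theorem 4.5 of \cite{CLP} gives an estimator whose mean integrated squared error (MISE) is at most
\begin{equation}\label{eq:old}
K(\sigma_0)\inf_{1\le m\le \lfloor n/2\rfloor-1}\Big(\|f-f_m\|_2^2+\kappa\frac{2m+1}{n}\Big)+\frac{\tilde K(\sigma_0,\|f\|_\infty)}{n},
\end{equation}
where $f_m$ is the Fourier sum of degree $m$ and $\kappa>32$. This yields the rate $n^{-2\beta/(2\beta+1)}$ for Sobolev smoothness $\beta$, which Theorem 3.1 of \cite{CLP} shows to be optimal when $\beta\ge1/2$.

Both \cite{Conanec} and \cite{CLP} use more data than middle censoring provides. They assume that the window of observation is also recorded for the uncensored individuals, so that $\sigma$ can be estimated by an empirical mean. Without those windows, an arc enters the sample with a probability equal to its mass under the unknown $f$. Recovering $\sigma$ then requires $f$, and recovering $f$ requires $\sigma$. Moreover the masses involved can be arbitrarily small, since arcs may be short and $f$ may vanish.

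We show that these windows are not needed, and we obtain stronger conclusions without them. Our estimator $\hat f$ uses only the exact values and the arcs that hide a value. The single independent arc may be replaced by any coarsening at random by arcs with finite intensity. For every square integrable density $f$ and every $\varepsilon>0$,
\begin{equation}\label{eq:new}
\E\|\hat f-f\|_2^2\le(1+\varepsilon)\min_{0\le m\le n}\Big(\|f-f_m\|_2^2+\frac{m}{\pi n}\int\frac f\sigma\Big)+\frac Cn ,
\end{equation}
and the same holds with all monotone linear filters in place of projections (Theorem~\ref{th:oracle}). We also find the limit of the normalized minimax risk over the Sobolev classes of \cite{CLP} for all $\beta>0$, and $\hat f$ attains it on all these classes at once (Theorems~\ref{th:lower} and~\ref{th:exact}). The lower bound remains valid for estimators that are given every window and the censoring law.

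Exact constants of this kind go back to Pinsker \cite{Pinsker}. Efromovich obtained local versions for right censored data \cite{Ef01} and for biased data \cite{Ef04}, where coefficients of the type $\int f/\sigma$ already appear. Our smoothing step is the blockwise shrinkage of Efromovich \cite{Ef85}, in the penalized form of Cavalier \& Tsybakov \cite{CT}; see also Rigollet \cite{Rigollet}. The new ingredient, to our knowledge, is Theorem~\ref{th:weights}. It states that the weights of a self-consistent estimator differ from the unknown weights $1/\sigma(X_i)$ by a vector whose Euclidean norm stays bounded as $n$ grows. Unlike a limit theorem for the distribution function, this controls high frequencies as well as low ones.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:lower} states the lower bound. The estimator and its properties are in Section~\ref{sec:est}. Section~\ref{sec:ex} evaluates the minimax constant in two cases, and Section~\ref{sec:proofs} contains the proofs.

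\section{Definition of the model}\label{sec:model}

\subsection{Circular context}

We identify $\cercle$ with $[0,2\pi)$, oriented anticlockwise. For $u\ne l$, the open arc $I=(u,l)$ runs from $u$ to $l$, so that
\begin{equation}\label{eq:arc}
\1_I(x)=\1_{\{u<x\}}-\1_{\{l\le x\}}+\1_{\{l<u\}}.
\end{equation}
The set $\mathcal I$ of these arcs carries the Borel structure of the pairs $(u,l)$.

The trigonometric basis of $\mathbb L^2(\cercle)$ is $\varphi_0=(2\pi)^{-1/2}$, $\varphi_{2k-1}=\pi^{-1/2}\cos(k\,\cdot)$, $\varphi_{2k}=\pi^{-1/2}\sin(k\,\cdot)$. The frequency of $\varphi_j$ is $k_j=\lceil j/2\rceil$. We put
\[
\tau_k(f)=\langle f,\varphi_{2k-1}\rangle^2+\langle f,\varphi_{2k}\rangle^2,\qquad |f|_\beta^2=\sum_{k\ge1}k^{2\beta}\tau_k(f).
\]
For $\beta,Q>0$, let $\cF(\beta,Q)$ be the set of probability densities $f\in\mathbb L^2(\cercle)$ with $|f|_\beta^2<Q$. With $Q=R^2/(2\pi)^{2\beta}$, these are exactly the densities in the class $W(\beta,R)$ of \cite{CLP}.

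\subsection{The censoring model}

Let $X$ have density $f$ and law $F$. We observe a set $Y$ containing $X$. Either $Y=\{X\}$, and we write $\Delta=1$, or $Y\in\mathcal I$, and we write $\Delta=0$. We assume that for some unknown measure $\Lambda$ on $\mathcal I$,
\begin{equation}\label{eq:car}
\P(\Delta=0,\,Y\in\mathrm dI\mid X=x)=\1_I(x)\,\Lambda(\mathrm dI),\qquad \Lambda(\mathcal I)\le M<\infty .
\end{equation}
The first condition is coarsening at random \cite{HR,GLR}. The probability of an exact observation at $x$ is
\[
\sigma(x)=1-\int\1_I(x)\,\Lambda(\mathrm dI)\in[0,1],
\]
and the law of $Y$ is given by
\begin{equation}\label{eq:law}
\P(\Delta=1,\,X\in\mathrm dx)=\sigma(x)f(x)\dd x,\qquad \P(\Delta=0,\,Y\in\mathrm dI)=F(I)\,\Lambda(\mathrm dI).
\end{equation}
The data are independent copies $Y_1,\dots,Y_n$ of $Y$. We write $\cU=\{i:\Delta_i=1\}$ and $\cC=\{j:\Delta_j=0\}$.

In \cite{CLP}, a window $[L,U]$ with $L\ne U$ is drawn independently of $X$, and $X$ is seen if it falls in the window. This is \eqref{eq:car} with $\Lambda$ the law of the arc $(U,L)$ and $M=1$. We call the sample $(Y_i,L_i,U_i)_{i\le n}$ used there the \emph{extended sample}. Model \eqref{eq:car} also covers a random family of disjoint blind arcs, independent of $X$, of which only the one containing $X$ is reported. Then $\Lambda(\mathcal I)$ is the expected number of arcs.

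The upper bounds use the same positivity condition as \cite{CLP}.

\smallskip
\noindent\emph{Assumption} (A): $\sigma\ge\sigma_0$ on $\cercle$, for some $\sigma_0>0$.
\smallskip

Neither $\sigma_0$ nor $M$ is known to the statistician.

\section{Lower bound}\label{sec:lower}

For a density $g$ and numbers $Q'\ge0$, $d>0$, set
\[
d(g)=\frac1{2\pi}\int\frac g\sigma,\qquad
\Psi(Q',d)=\big((2\beta+1)Q'\big)^{\frac1{2\beta+1}}\Big(\frac{2\beta d}{\beta+1}\Big)^{\frac{2\beta}{2\beta+1}},
\]
with the convention $0/0=0$. The minimax constant will be
\begin{equation}\label{eq:P}
\mathcal P(\beta,Q,\sigma)=\sup_{g\in\cF(\beta,Q)}\Psi\big(Q-|g|_\beta^2,\;d(g)\big)\in(0,+\infty].
\end{equation}

\begin{theorem}\label{th:lower}
Fix $\Lambda$ as in \eqref{eq:car}. For all $\beta>0$ and $Q>0$,
\[
\liminf_{n\to\infty}\ \inf_{\check f}\ \sup_{f\in\cF(\beta,Q)} n^{\frac{2\beta}{2\beta+1}}\,\E_f\|\check f-f\|_2^2\ \ge\ \mathcal P(\beta,Q,\sigma).
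\]
The infimum is over all estimators, which may depend on $\Lambda$, $\beta$ and $Q$. In the model of \cite{CLP} they may also use the extended sample.
\end{theorem}

The proof is in Section~\ref{pf:lower}.

Formula \eqref{eq:P} expresses a trade-off. A least favourable density spends an amount $|g|_\beta^2$ of its Sobolev budget on moving mass to where censoring is heavy. It spends the rest on rapid oscillations. Assumption (A) is not used in the theorem. If $\int1/\sigma=\infty$, the uniform density gives $\mathcal P=\infty$, so the rate $n^{-2\beta/(2\beta+1)}$ cannot be reached without some positivity condition.

\section{Estimator and results}\label{sec:est}

\subsection{Estimation of the weights}

A probability measure $\hat F$ on $\cercle$ is \emph{self-consistent} if $\hat F(Y_i)>0$ for all $i$ and
\begin{equation}\label{eq:sc}
\hat F(A)=\frac1n\sum_{i=1}^n\frac{\hat F(A\cap Y_i)}{\hat F(Y_i)}\qquad\text{for every Borel set }A.
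\end{equation}
Such a measure exists. Indeed, the likelihood $\prod_i\mu(Y_i)$ depends on a probability $\mu$ only through the masses of the finitely many cells cut out by $Y_1,\dots,Y_n$. It therefore has a maximizer, the nonparametric maximum likelihood estimator, and \eqref{eq:sc} is its Lagrange condition \cite{Turnbull}.

We fix any measurable choice of a self-consistent $\hat F$. For $i\in\cU$, define
\[
\hat w_i=n\hat F(\{X_i\}),\qquad w_i=1/\sigma(X_i).
\]
By \eqref{eq:law}, the measure $n^{-1}\sum_{i\in\cU}w_i\delta_{X_i}$ is unbiased for $F$, but it cannot be computed. Under right censoring, the Kaplan--Meier estimator is known to be such a weighted measure with an explicit estimate of $\sigma$ (Satten \& Datta \cite{SD}). Here the $\hat w_i$ are defined only implicitly, and the following result replaces the explicit formula.

\begin{theorem}\label{th:weights}
Under Assumption {\rm(A)}, for every $q\ge1$, every $n\ge1$ and every density $f$,
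\[
\E\Big[\Big(\sum_{i\in\cU}(\hat w_i-w_i)^2\Big)^q\Big]\le C(q,\sigma_0,M).
\]
\end{theorem}

The proof is in Section~\ref{pf:weights}. The sum has of order $n$ terms and is not normalized. No lower bound is imposed on $f$ or on the lengths of the arcs, and $\Lambda$ may have atoms.

\subsection{Adaptive estimation procedure}

Group the frequencies into the blocks $B_b=\{k:b^2\le k<(b+1)^2\}$, $b\ge1$. Let $\Phi_b(x)$ be the vector $(\varphi_j(x))_{k_j\in B_b}$, of dimension $m_b=2(2b+1)$. We write $|\cdot|$ for the Euclidean norm. Put
\[
\hat\theta_b=\frac1n\sum_{i\in\cU}\hat w_i\Phi_b(X_i),\qquad
\hat d=\frac1{2\pi n}\sum_{i\in\cU}\hat w_i^2,\qquad
\hat\lambda_b=\Big(1-\frac{(1+m_b^{-1/8})\,m_b\hat d}{n|\hat\theta_b|^2}\Big)_+,
\]
with $\hat\lambda_b=0$ if $\hat\theta_b=0$. The estimator is
\begin{equation}\label{eq:est}
\hat f(x)=\frac1{2\pi}+\sum_{1\le b\le\sqrt n}\hat\lambda_b\,\langle\hat\theta_b,\Phi_b(x)\rangle .
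\end{equation}
It depends on $Y_1,\dots,Y_n$ only and has no constant to calibrate. Projecting it on the closed convex set of densities in $\mathbb L^2(\cercle)$ can only reduce its error.

\subsection{MISE upper bounds}

Let $\mathcal L_n$ be the set of nonincreasing sequences $\lambda=(\lambda_k)_{k\ge1}$ in $[0,1]$ such that $\lambda_k=0$ for $k>n$. Define
\[
\mathcal R_n(\lambda,f)=\sum_{k\ge1}\Big((1-\lambda_k)^2\tau_k(f)+\frac{2d(f)}n\lambda_k^2\Big).
\]
Up to a term bounded by $\|f\|_2^2/n$, this is the MISE of the filter $\lambda$ applied to the Fourier coefficients computed with the true weights $w_i$.

\begin{theorem}\label{th:oracle}
Suppose that Assumption {\rm(A)} holds and that $\|f\|_2\le H$. For every $\varepsilon>0$ and every $n\ge1$,
\[
\E\|\hat f-f\|_2^2\le(1+\varepsilon)\inf_{\lambda\in\mathcal L_n}\mathcal R_n(\lambda,f)+\frac{C(\varepsilon,\sigma_0,M,H)}n .
\]
\end{theorem}

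The proof is in Section~\ref{pf:oracle}.

The choice $\lambda_k=\1_{\{k\le m\}}$ gives \eqref{eq:new}. Since $\int f/\sigma\le1/\sigma_0$ and $\|f\|_2^2\le\|f\|_\infty$, this implies a bound of the form \eqref{eq:old}. The passage from $\|f\|_\infty$ to $\|f\|_2$ matters for $\beta\le1/2$, because $\cF(\beta,Q)$ is then not bounded in the supremum norm.

\begin{theorem}\label{th:exact}
Fix $\Lambda$ satisfying Assumption {\rm(A)}. For all $\beta>0$ and $Q>0$,
\begin{align*}
\lim_{n\to\infty}\ \sup_{f\in\cF(\beta,Q)}n^{\frac{2\beta}{2\beta+1}}\E_f\|\hat f-f\|_2^2
&=\lim_{n\to\infty}\ \inf_{\check f}\sup_{f\in\cF(\beta,Q)}n^{\frac{2\beta}{2\beta+1}}\E_f\|\check f-f\|_2^2\\
&=\mathcal P(\beta,Q,\sigma)<\infty,
\end{align*}
where the infimum is as in Theorem~\ref{th:lower}.
\end{theorem}

The proof is in Section~\ref{pf:exact}. In the model of \cite{CLP}, the estimator $\hat f$ is thus asymptotically as good, in maximal risk, as the best procedure that knows $\beta$, $Q$, the censoring law and all $n$ windows.

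\section{Examples}\label{sec:ex}

Suppose first that the censoring arc has a fixed length $\alpha<2\pi$ and a uniform position, as in the last experiment of \cite[Section 5]{CLP}. Then $\sigma=1-\alpha/(2\pi)$, and $d(g)=1/(2\pi-\alpha)$ for every density $g$. Hence
\[
\mathcal P(\beta,Q,\sigma)=\Psi\big(Q,(2\pi-\alpha)^{-1}\big).
\]
At first order, the censored sample is worth $n(1-\alpha/(2\pi))$ uncensored observations.

Suppose now that (A) holds and that $\sigma$ is not almost everywhere constant. Put
\[
c_0=\frac1{2\pi}\int\frac1\sigma,\qquad c_j=\langle1/\sigma,\varphi_j\rangle\quad(j\ge1),\qquad \varkappa^2=\sum_{j\ge1}k_j^{-2\beta}c_j^2>0 .
\]
By the Cauchy--Schwarz inequality, a density with $|g|_\beta=y$ satisfies $\int g/\sigma\le c_0+\varkappa y$. Equality holds for
\[
g_y=\frac1{2\pi}+\frac y\varkappa\sum_{j\ge1}k_j^{-2\beta}c_j\varphi_j .
\]
By \eqref{eq:arc} and (A), $1/\sigma$ has bounded variation. So $c_j=O(1/k_j)$, the series converges uniformly, and $g_y$ is a density for small $y$. The function $(Q-y^2)(c_0+\varkappa y)^{2\beta}$ has a positive derivative at $0$. Therefore $\mathcal P$ is strictly larger than the value obtained in \eqref{eq:P} from the uniform density. If $Q$ is small enough that $g_{\sqrt Q}\ge0$, maximizing over $y$ gives
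\[
\mathcal P(\beta,Q,\sigma)=\Psi\Big(Q-y_*^2,\frac{c_0+\varkappa y_*}{2\pi}\Big),
\]
where $y_*$ is the positive root of $(\beta+1)\varkappa y^2+c_0y=\beta\varkappa Q$.

\section{Proofs}\label{sec:proofs}

\subsection{Notation and tools}

The letters $C,c$ denote positive constants that may change from line to line and never depend on $n$. For a random element $V$ of a Hilbert space, $\|V\|_{(q)}=(\E|V|^q)^{1/q}$.

We use the Burkholder--Rosenthal inequality \cite{Burkholder,Pinelis}: if $V_1,\dots,V_n$ are martingale differences in a separable Hilbert space with respect to a filtration $(\mathcal G_i)$, and $q\ge2$, then
\begin{equation}\label{eq:ros}
\E\Big|\sum_iV_i\Big|^q\le C_q\Big\{\E\Big(\sum_i\E\big(|V_i|^2\mid\mathcal G_{i-1}\big)\Big)^{q/2}+\sum_i\E|V_i|^q\Big\}.
\end{equation}
It has two immediate consequences.
\begin{itemize}
\item[(R1)] If the $V_i$ are independent and $|V_i|\le v$, then $\|\sum_i(V_i-\E V_i)\|_{(q)}\le C_qv\sqrt n$.
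\item[(R2)] If $V$ is a sum of independent variables in $[0,1]$, then $\|V\|_{(q)}\le C_q(1+\E V)$.
\end{itemize}

Finally, for $Q_1,d>0$, the cut-off $\omega=\omega_n(Q_1,d)\asymp n^{1/(2\beta+1)}$ is defined by the first identity below, and the second follows from it:
\begin{equation}\label{eq:omega}
\frac{2d\,\omega^{2\beta+1}}{n}\cdot\frac{\beta}{(\beta+1)(2\beta+1)}=Q_1,\qquad
\frac{2d\,\omega}{n}\cdot\frac{\beta}{\beta+1}=\Psi(Q_1,d)\,n^{-\frac{2\beta}{2\beta+1}} .
\end{equation}

\subsection{Proof of Theorem~\ref{th:lower}}\label{pf:lower}

We use Pinsker's prior, modulated in space, and the van Trees argument (Gill \& Levit \cite{GL}).

\smallskip
\emph{1/ Reduction.} Let $g\in\cF(\beta,Q)$. Mix the $N$th Fej\'er mean of $g$ with the uniform density, giving weight $1/N$ to the latter. The resulting densities $g_N$ are positive trigonometric polynomials with $|g_N|_\beta\le|g|_\beta$. They converge to $g$ almost everywhere, so $\liminf d(g_N)\ge d(g)$ by Fatou's lemma. In \eqref{eq:P} we may thus restrict $g$ to be a positive trigonometric polynomial. Fix such a $g$.

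The arcs are open, so $1-\sigma$ is lower semicontinuous, again by Fatou's lemma. Hence $g/\sigma$ is lower semicontinuous, and it is at least $\min g>0$. It is therefore an increasing limit of positive continuous functions. Approximating their square roots uniformly from below, we find positive trigonometric polynomials $\rho$ such that
\[
\sigma\rho^2\le g,\qquad d_1:=\frac1{2\pi}\int\rho^2\ \text{ is arbitrarily close to } d(g)
\]
(arbitrarily large if $d(g)=\infty$). Fix such a $\rho$, of degree $r$. Fix also $0<Q_1<Q_2<Q-|g|_\beta^2$ and $\eta\in(0,1/2)$. It suffices to prove the lower bound $\Psi(Q_1,d_1)$. The constants below may depend on all these fixed objects. We shall use that
\begin{equation}\label{eq:pair}
\|\rho\varphi_{2k-1}\|_2^2+\|\rho\varphi_{2k}\|_2^2=2d_1\qquad(k\ge1).
\end{equation}

\emph{2/ The prior.} Let $\omega=\omega_n(Q_1,d_1)$ and $J=\{j:\eta\omega\le k_j<\omega\}$. For $j\in J$, put
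\[
s_j^2=\frac{(\omega/k_j)^\beta-1}{n}\le\frac Cn,\qquad \gamma_j=\frac1{n+s_j^{-2}}=\frac{1-(k_j/\omega)^\beta}{n}.
\]
Let $p$ be a smooth, even, compactly supported density on $\mathbb R$, with variance at most $1$ and Fisher information at most $1+\eta$. One obtains it by smoothly truncating the square root of a centered Gaussian density of variance slightly below $1$. Under the prior, the variables $\vartheta_j/s_j$, $j\in J$, are independent with density $p$. Define
\[
h_\vartheta=\rho\sum_{j\in J}\vartheta_j\varphi_j,\qquad
\cN(\vartheta)=\max\Big(\frac{\|h_\vartheta/g\|_\infty}\eta,\frac{|h_\vartheta|_\beta}{\sqrt{Q_2}}\Big),\qquad
f_\vartheta=g+\frac{h_\vartheta}{\max(1,\cN(\vartheta))}.
\]
For large $n$, all frequencies of $h_\vartheta$ exceed the degree of $g$. Then, for every $\vartheta$,
\[
\int f_\vartheta=1,\qquad(1-\eta)g\le f_\vartheta\le(1+\eta)g,\qquad|f_\vartheta|_\beta^2\le|g|_\beta^2+Q_2<Q,
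\]
so $f_\vartheta\in\cF(\beta,Q)$. The function $\cN$ is a norm, and it is at most $C\omega^\beta$ at each coordinate vector. Hence $\vartheta\mapsto f_\vartheta$ is Lipschitz, and almost everywhere
\begin{equation}\label{eq:der}
\|\partial_jf_\vartheta\|_\infty\le C\omega^\beta,\qquad\int\partial_jf_\vartheta=0,\qquad
\partial_jf_\vartheta=\rho\varphi_j\ \text{ on }\{\cN<1\}.
\end{equation}

We claim that
\begin{equation}\label{eq:rare}
\P(\cN(\vartheta)\ge1)=O(n^{-q})\quad\text{for every }q.
\end{equation}
At a given point, Hoeffding's inequality gives $\P(|\sum_j\vartheta_j\varphi_j(x)|>y)\le2\exp(-cy^2n/\omega)$. The derivative of this sum in $x$ is $O(n^2)$. A union bound over a regular grid of $n^3$ points therefore deals with the first term of $\cN$. For the second term, \eqref{eq:pair} and \eqref{eq:omega} give
\begin{align*}
\E|h_\vartheta|_\beta^2&\le\sum_{j\in J}s_j^2(k_j+r)^{2\beta}\|\rho\varphi_j\|_2^2\\
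&\le(1+o(1))\frac{2d_1\omega^{2\beta+1}}n\int_0^1(x^\beta-x^{2\beta})\dd x=(1+o(1))Q_1 .
\end{align*}
In the quadratic form $|h_\vartheta|_\beta^2$, the coefficient of $\vartheta_j\vartheta_{j'}$ is $O(\omega^{2\beta})$, and it vanishes if $|k_j-k_{j'}|>2r$. Changing one coordinate within its support thus changes the form by $O(\omega^{2\beta}/n)=O(1/\omega)$. There are at most $2\omega$ coordinates, so the bounded differences inequality gives $\P(|h_\vartheta|_\beta^2\ge Q_2)\le e^{-c\omega}$ for large $n$. This proves \eqref{eq:rare}.

\smallskip
\emph{3/ Fisher information.} By \eqref{eq:law}, the likelihood ratio of $f_\vartheta$ against $g$ is
\[
\mathsf L(\vartheta)=\prod_{i\in\cU}\frac{f_\vartheta(X_i)}{g(X_i)}\prod_{i\in\cC}\frac{\int_{Y_i}f_\vartheta}{\int_{Y_i}g}.
\]
The extended sample has the same likelihood ratio, since the law of the windows cancels. What follows therefore applies to both samples.

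At a positive density $f$, the score of one observation in a direction $u$ has mean $\int u\sigma+\int u(1-\sigma)=\int u$. Its second moment is
\[
\mathcal J_f(u)=\int\frac{u^2\sigma}{f}+\int\frac{(\int_Iu)^2}{F(I)}\Lambda(\mathrm dI)\le\int\frac{u^2}f,
\]
by the Cauchy--Schwarz inequality. For $u=\rho\sum_{j\in J}z_j\varphi_j$, the condition $\sigma\rho^2\le g$ gives
\[
\mathcal J_{f_\vartheta}(u)\le\frac{1+\epsilon_n}{1-\eta}|z|^2,\qquad
\epsilon_n=\int\frac{\sum_{j\in J}\langle\rho\1_I,\varphi_j\rangle^2}{\int_Ig}\,\Lambda(\mathrm dI).
\]
By Bessel's inequality the integrand is at most $\|\rho^2/g\|_\infty$, and it tends to $0$ for each $I$. As $\Lambda$ is finite, $\epsilon_n\to0$.

Let $\Pi$ be the prior density and $\ell_j=\partial_j\log(\Pi\mathsf L)$. From now on, expectations are under the joint law of $\vartheta$ and the data. The prior scores are independent and centered. The likelihood scores are centered given $\vartheta$, by \eqref{eq:der}. Hence, for large $n$ and all $z\in\mathbb R^J$,
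\begin{equation}\label{eq:fisher}
\E\Big(\sum_jz_j\ell_j\Big)^2\le(1+\eta)\sum_j\frac{z_j^2}{s_j^2}+n\,\E\mathcal J_{f_\vartheta}\Big(\sum_jz_j\partial_jf_\vartheta\Big)\le(1+3\eta)\sum_j\frac{z_j^2}{\gamma_j}.
\end{equation}
Here we used that on $\{\cN\ge1\}$ the information is at most $C\omega^{2\beta+1}|z|^2$, so that this event is negligible by \eqref{eq:rare}.

\smallskip
\emph{4/ Conclusion.} Put $V=\rho\sum_{j\in J}\gamma_j\ell_j\varphi_j$ and
\[
A_n=\sum_{j\in J}\gamma_j\|\rho\varphi_j\|_2^2=(1+o(1))\frac{2d_1\omega}n\int_\eta^1(1-x^\beta)\dd x .
\]
Apply \eqref{eq:fisher} with $z_j=\gamma_j\rho(x)\varphi_j(x)$ and integrate in $x$. This gives $\E\|V\|_2^2\le(1+3\eta)A_n$.

Let $\check f$ be an estimator with finite maximal risk. The function $\Pi\mathsf L$ is Lipschitz and compactly supported in $\vartheta$. Integrating by parts in each $\vartheta_j$, and using \eqref{eq:der} and \eqref{eq:rare}, we get
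\[
\E\langle\check f-f_\vartheta,V\rangle=\sum_{j\in J}\gamma_j\,\E\langle\partial_jf_\vartheta,\rho\varphi_j\rangle=(1+o(1))A_n,
\]
where the $o(1)$ does not depend on $\check f$. By the Cauchy--Schwarz inequality,
\[
\sup_{f\in\cF(\beta,Q)}\E_f\|\check f-f\|_2^2\ge\E\|\check f-f_\vartheta\|_2^2\ge(1+o(1))\frac{A_n}{1+3\eta}.
\]
Let $n\to\infty$ and then $\eta\to0$. The second identity in \eqref{eq:omega} gives the bound $\Psi(Q_1,d_1)$. \qed

\subsection{Lemmas on the weights and proof of Theorem~\ref{th:weights}}\label{pf:weights}

We work on the almost sure event that the $X_i$, $i\in\cU$, are distinct. Let
\[
r_i=\frac{\hat w_i}{w_i},\qquad S=\sum_{i\in\cU}\frac{(r_i-1)^2}{r_i},\qquad
\tilde\mu=\sum_{i\in\cU}w_i\delta_{X_i},\qquad v_j=\tilde\mu(Y_j)\quad(j\in\cC).
\]
The first lemma is deterministic. It bounds $S$ by quantities that do not involve $\hat F$.

\begin{lemma}\label{lem:det}
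Let $(a_j)_{j\in\cC}$ be positive numbers, and set
\[
\xi(x)=\sum_{j\in\cC}\frac{\1_{Y_j}(x)}{a_j}-(1-\sigma(x)),\qquad
T_1=\sum_{j\in\cC}\frac{(v_j-a_j)^2}{a_j^2},\qquad T_2=\sum_{i\in\cU}\xi(X_i)^2 .
\]
If $\xi\le\sigma_0/4$ on $\cercle$, then $S\le2T_1+2\sigma_0^{-2}T_2$.
\end{lemma}

\begin{proof}
Write $\hat\mu=n\hat F=\sum_{i\in\cU}\hat w_i\delta_{X_i}+\nu$, where $\nu\ge0$ gives no mass to the exact observations. Put $u_j=\hat\mu(Y_j)>0$ and $\hat\sigma=1-\sum_{j\in\cC}\1_{Y_j}/u_j$. Equation \eqref{eq:sc} says that the measure $\hat\sigma\,\mathrm d\hat\mu$ equals $\sum_{i\in\cU}\delta_{X_i}$. Thus $\hat\sigma(X_i)=1/\hat w_i$ for $i\in\cU$, and $\hat\sigma=0$ $\nu$-almost everywhere. Integrate the identity
\[
\sigma-\hat\sigma=\sum_{j\in\cC}\Big(\frac1{u_j}-\frac1{a_j}\Big)\1_{Y_j}+\xi
\]
against $\hat\mu-\tilde\mu$. With $z_i=w_i\xi(X_i)$, we obtain
\begin{equation}\label{eq:key}
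S+\int\sigma\dd\nu=\sum_{j\in\cC}\Big(\frac1{u_j}-\frac1{a_j}\Big)(u_j-v_j)+\sum_{i\in\cU}z_i(r_i-1)+\int\xi\dd\nu .
\end{equation}
We bound the three terms on the right. For $u,a>0$ and $v\ge0$,
\[
\Big(\frac1u-\frac1a\Big)(u-v)=1+\frac va-\frac vu-\frac ua\le\Big(1-\sqrt{\frac va}\Big)^2\le\Big(1-\frac va\Big)^2,
\]
so the first term is at most $T_1$. Next, $z_i\le1/4$, and for $z\le1/4$ and $r>0$ we have
\[
z(r-1)\le\frac{(r-1)^2}{2r}+z^2 .
\]
For $r\le2$ this follows from $z(r-1)\le(r-1)^2/4+z^2$. For $r>2$ it follows from $z\le1/4\le(r-1)/(2r)$. So the second term is at most $S/2+\sigma_0^{-2}T_2$. The third is at most $\int\sigma\dd\nu$. Inserting these bounds in \eqref{eq:key} proves the lemma.
\end{proof}

We now take, for a parameter $K\ge1$ that appears only in the proof,
\[
a_j=a(Y_j),\qquad a(I)=nF(I)+K .
\]
Adding $K$ limits the influence of the arcs of small mass.

\begin{lemma}\label{lem:prob}
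For each $K\ge1$ there is an event $\Omega_K$ on which $\xi\le\sigma_0/4$ everywhere, and such that for every integer $q\ge1$,
\[
\P(\Omega_K^c)\le CK^{-q},\qquad\E T_1^q\le CK^q,\qquad\E(T_2^q\1_{\Omega_K})\le CK^q,
\]
where $C$ depends only on $q,\sigma_0,M$.
\end{lemma}

\begin{proof}
For $1\le j\le n$, let $g_j=(1-\Delta_j)/a(Y_j)\in[0,1/K]$, and let $G=\sum_jg_j$. By \eqref{eq:law} and (R2),
\begin{equation}\label{eq:G}
\E G=\int\frac{nF(I)}{a(I)}\Lambda(\mathrm dI)\le M,\qquad\|G\|_{(2q)}\le C .
\end{equation}
Again by \eqref{eq:law}, we have $\xi=\zeta-\chi$ with
\[
\zeta(x)=\sum_{j=1}^n\big(g_j\1_{Y_j}(x)-\E[g_j\1_{Y_j}(x)]\big),\qquad
\chi(x)=\int\1_I(x)\frac K{a(I)}\Lambda(\mathrm dI)\in[0,1].
\]
Set $\Omega_K=\{\sup_x|\zeta(x)|\le\sigma_0/4\}$. On this event, $-2\le\xi\le\sigma_0/4$.

\smallskip
\emph{1/ Probability of $\Omega_K^c$.} Let $e_1,\dots,e_n$ be independent random signs. By symmetrization,
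\[
\E\sup_x|\zeta(x)|^{2q}\le2^{2q}\,\E\sup_x\Big|\sum_je_jg_j\1_{Y_j}(x)\Big|^{2q}.
\]
Condition on the data and split the last sum into three by \eqref{eq:arc}. As $x$ varies, each of the three runs through partial sums of the $e_jg_j$, taken in an order fixed by the data. The inequalities of Doob and Khintchine give
\[
\E\sup_x|\zeta(x)|^{2q}\le C\,\E\Big(\sum_jg_j^2\Big)^q\le CK^{-q}\,\E G^q\le CK^{-q}.
\]
Markov's inequality gives the first bound.

\smallskip
\emph{2/ The term $T_1$.} Write $T_1=\sum_{j\in\cC}g_j\eta_j$ with $\eta_j=(v_j-a_j)^2/a_j$. Given $Y_j=I\in\mathcal I$, the variable $v_j=\sum_{i\ne j}\Delta_i\1_I(X_i)/\sigma(X_i)$ is a sum of $n-1$ independent variables in $[0,1/\sigma_0]$, each with mean $F(I)$. Its mean differs from $a(I)$ by $K+F(I)\le2K$. By \eqref{eq:ros},
\[
\E(\eta_j^{2q}\mid Y_j=I)\le C\,\frac{(nF(I))^{2q}+nF(I)+K^{4q}}{a(I)^{2q}}\le CK^{2q}.
\]
Hence $\E\sum_{j\in\cC}g_j\eta_j^{2q}\le CK^{2q}\E G$. H\"older's inequality gives $T_1^{2q}\le G^{2q-1}\sum_{j\in\cC}g_j\eta_j^{2q}$. Taking square roots, and using the Cauchy--Schwarz inequality and \eqref{eq:G},
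\[
\E T_1^q\le(\E G^{2q-1})^{1/2}\Big(\E\sum_{j\in\cC}g_j\eta_j^{2q}\Big)^{1/2}\le CK^q .
\]

\emph{3/ The term $T_2$.} The functions $\sqrt n\,g_j\1_{Y_j}$ are independent random elements of $\mathbb L^2(F)$. Their squared norms are $nF(Y_j)g_j^2\le g_j\le1$. By \eqref{eq:ros} and \eqref{eq:G}, $\E(n\int\zeta^2\dd F)^q\le C$. Also $n\int\chi^2\dd F\le n\int\chi\dd F=K\,\E G\le KM$. Therefore
\[
\E\Big(n\int\xi^2\dd F\Big)^q\le CK^q .
\]
Let $\mathcal G$ be the $\sigma$-field generated by $\Delta_1,\dots,\Delta_n$ and the arcs $Y_j$, $j\in\cC$. Both $\xi$ and $\Omega_K$ are $\mathcal G$-measurable. Given $\mathcal G$, the $X_i$, $i\in\cU$, are independent with density $\sigma f/\int\sigma f\le f/\sigma_0$. On $\Omega_K$, we may apply (R2) conditionally to $T_2/4$, and we get
\[
\E(T_2^q\mid\mathcal G)\le C\Big(1+n\int\xi^2\dd F\Big)^q .
\]
Integrating over $\Omega_K$ gives the last bound.
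\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weights}]
The variable $S$ does not depend on $K$. By the two lemmas, for all $K\ge1$ and all integers $q\ge1$,
\[
\P(S>K^2)\le\P(\Omega_K^c)+K^{-2q}\,\E(S^q\1_{\Omega_K})\le C(q,\sigma_0,M)K^{-q}.
\]
So each moment of $S$ is bounded in terms of its order, $\sigma_0$ and $M$. Since $r_i-2\le(r_i-1)^2/r_i\le S$, we have
\[
\sum_{i\in\cU}(\hat w_i-w_i)^2\le\sigma_0^{-2}\sum_{i\in\cU}r_i\,\frac{(r_i-1)^2}{r_i}\le\sigma_0^{-2}S(S+2).\qedhere
\]
\end{proof}

\subsection{Lemmas on a single block}

In this subsection (A) holds, $\|f\|_2\le H$, and the constants depend only on $\sigma_0,M,H$ and the order of the moments. Fix $b\le\sqrt n$ and drop it from the notation. Then
\[
m\le6\sqrt n,\qquad|\Phi(x)|^2=\frac m{2\pi},\qquad\frac1{2\pi}\le d:=d(f)\le\frac1{2\pi\sigma_0}.
\]
Put $\theta=\int\Phi f$, $N=\hat\theta-\theta$, $s=md/n$, and
\[
D=\max\Big(\Big|\frac{|N|^2}s-1\Big|,\ \frac{|\langle N,\theta\rangle|}{|\theta|\sqrt s},\ \Big|\frac{\hat d}d-1\Big|\Big),
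\]
where the middle term is $0$ if $\theta=0$.

\begin{lemma}\label{lem:noise}
For every $q\ge4$, $\|D\|_{(q)}\le Cm^{-1/4}$.
\end{lemma}

\begin{proof}
For a unit vector $u$, the function $\psi=\langle u,\Phi\rangle$ has $\|\psi\|_2=1$ and $\|\psi\|_\infty\le\sqrt m$. Hence
\begin{equation}\label{eq:weak}
\int\psi^2f\le\|\psi\|_\infty\|\psi\|_2\|f\|_2\le H\sqrt m .
\end{equation}
Decompose $N=Z+Z'$, where
\[
Z=\frac1n\sum_{i=1}^nV_i,\qquad V_i=\frac{\Delta_i\Phi(X_i)}{\sigma(X_i)}-\theta,\qquad Z'=\frac1n\sum_{i\in\cU}(\hat w_i-w_i)\Phi(X_i).
\]

\emph{1/ The term $Z'$.} Let $T=\sum_{i\in\cU}(\hat w_i-w_i)^2$ and $\Gamma=n^{-1}\sum_{i\in\cU}\Phi(X_i)\Phi(X_i)^\top$. By the Cauchy--Schwarz inequality, $|Z'|^2\le T\|\Gamma\|_{\rm op}/n$. By \eqref{eq:weak}, $\|\E\Gamma\|_{\rm op}\le H\sqrt m$. By (R1) for the Hilbert--Schmidt norm, $\|\Gamma-\E\Gamma\|_{(q)}\le Cm/\sqrt n\le C$. Theorem~\ref{th:weights} and the Cauchy--Schwarz inequality now give, for every $q\geq 4$,
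\begin{equation}\label{eq:Zp}
\|Z'\|_{(q)}\le Cm^{1/4}n^{-1/2}.
\end{equation}

\emph{2/ The term $Z$.} The $V_i$ are independent and centered. They satisfy
\[
|V_i|\le C\sqrt m,\qquad\E|V_i|^2=md-|\theta|^2,\qquad\E\langle u,V_i\rangle^2\le C\sqrt m\quad(|u|=1),
\]
the last bound by \eqref{eq:weak}. From (R1) and \eqref{eq:ros}, since $q\ge4$ and $m\le6n$,
\begin{equation}\label{eq:Z}
\|Z\|_{(q)}\le C\sqrt{\frac mn},\qquad\|\langle u,Z\rangle\|_{(q)}\le\frac Cn\big(n^{1/2}m^{1/4}+n^{1/4}m^{1/2}\big)\le C\frac{m^{1/4}}{\sqrt n}.
\end{equation}
With $W_i=V_1+\dots+V_i$, write
\[
n^2|Z|^2=\sum_i|V_i|^2+2\sum_i\langle W_{i-1},V_i\rangle .
\]
By (R1), $\|\sum_i|V_i|^2-nmd\|_{(q)}\le Cm\sqrt n+nH^2\le Cn$. The second sum is a martingale. Its $i$th increment is at most $C\sqrt m\,|W_{i-1}|$ in absolute value, and has conditional variance at most $C\sqrt m\,|W_{i-1}|^2$. Since $\|W_{i-1}\|_{(q)}\le C\sqrt{nm}$, inequality \eqref{eq:ros} bounds its $q$-norm by $C(nm^{3/4}+n^{3/4}m)\le Cnm^{3/4}$. Thus
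\begin{equation}\label{eq:Z2}
\big\||Z|^2-s\big\|_{(q)}\le Cm^{3/4}/n .
\end{equation}
We have $\big||N|^2-|Z|^2\big|\le|Z'|(|Z'|+2|Z|)$ and $s\ge m/(2\pi n)$. So \eqref{eq:Zp}--\eqref{eq:Z2}, used with the exponents $q$ and $2q$, bound the first two terms of $D$ as required.

\smallskip
\emph{3/ The term $\hat d$.} The variable $\tilde d=(2\pi n)^{-1}\sum_{i\in\cU}w_i^2$ has mean $d$, and $\|\tilde d-d\|_{(q)}\le Cn^{-1/2}$ by (R1). Moreover $2\pi n|\hat d-\tilde d|\le T+2\sigma_0^{-1}\sqrt{nT}$. By Theorem~\ref{th:weights}, $\|\hat d-d\|_{(q)}\le Cn^{-1/2}\le Cm^{-1/4}$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\mathsf r(\lambda)=(1-\lambda)^2|\theta|^2+\lambda^2s$ and $\mathsf r^*=\min_\lambda\mathsf r(\lambda)$. Then
\[
\E|\hat\lambda\hat\theta-\theta|^2\le(1+3m^{-1/8})\,\mathsf r^*+\frac C{nm^2}.
\]
\end{lemma}

\begin{proof}
Put $t=m^{-1/8}\le1$, $\Sigma=s+|\theta|^2$ and $\lambda^*=|\theta|^2/\Sigma$. Then
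\[
\mathsf r^*=\Sigma\lambda^*(1-\lambda^*),\qquad\mathsf r(\lambda)=\mathsf r^*+\Sigma(\lambda-\lambda^*)^2 .
\]

Suppose first that $D\le t/8$. We have $\big||\hat\theta|^2-\Sigma\big|\le Ds+2D|\theta|\sqrt s\le2D\Sigma$. Hence $\hat\lambda=(1-y(1-\lambda^*))_+$, where $y=(1+t)(\hat d/d)\Sigma/|\hat\theta|^2$ satisfies
\[
1\le\frac{(1+t)(1-t/8)}{1+t/4}\le y\le\frac{(1+t)(1+t/8)}{1-t/4}\le1+2t .
\]
It follows that $0\le\lambda^*-\hat\lambda\le\min(\lambda^*,2t(1-\lambda^*))$, and so $\mathsf r(\hat\lambda)\le(1+2t)\mathsf r^*$. Therefore
\begin{align*}
|\hat\lambda\hat\theta-\theta|^2&=(1-\hat\lambda)^2|\theta|^2+\hat\lambda^2|N|^2-2\hat\lambda(1-\hat\lambda)\langle\theta,N\rangle\\
&\le(1+2D)\,\mathsf r(\hat\lambda)\le(1+3t)\,\mathsf r^*.
\end{align*}

Suppose now that $D>t/8$. The definition of $\hat\lambda$ gives $(1-\hat\lambda)^2|\hat\theta|^2\le2m\hat d/n$. Hence
\[
|\hat\lambda\hat\theta-\theta|^2\le2|N|^2+\frac{4m\hat d}n\le6(1+D)s\le12\,s\,(8D/t)^{24}.
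\]
By Lemma~\ref{lem:noise}, the last expression has expectation at most $Csm^{-3}\le C/(nm^2)$.
\end{proof}

\subsection{Upper bounds}

\subsubsection{Proof of Theorem~\ref{th:oracle}}\label{pf:oracle}

Let $\lambda\in\mathcal L_n$, and write $\tau_k=\tau_k(f)$. The constant term of $\hat f$ is exact. Parseval's identity, Lemma~\ref{lem:block} and $\sum_bm_b^{-2}<\infty$ give
\begin{equation}\label{eq:sum}
\E\|\hat f-f\|_2^2\le\sum_{b\le\sqrt n}(1+3m_b^{-1/8})\,\mathsf r_b^*+\sum_{b>\sqrt n}\sum_{k\in B_b}\tau_k+\frac Cn .
\end{equation}
In the second sum $k>n$, so $\tau_k=(1-\lambda_k)^2\tau_k$. For $b\ge2$, the monotonicity of $\lambda$ gives
\[
\mathsf r_b^*\le\mathsf r_b(\lambda_{b^2})\le\sum_{k\in B_b}(1-\lambda_k)^2\tau_k+\frac{m_b}{m_{b-1}}\sum_{k\in B_{b-1}}\frac{2d}n\lambda_k^2 .
\]
Choose $b_0=b_0(\varepsilon)\ge1$ such that $(1+3m_b^{-1/8})m_b/m_{b-1}\le1+\varepsilon$ for $b>b_0$. The terms with $b>b_0$ in the first sum of \eqref{eq:sum}, together with the second sum, total at most $(1+\varepsilon)\mathcal R_n(\lambda,f)$. The remaining terms total at most $C(\varepsilon,\sigma_0)/n$, because $\mathsf r_b^*\le m_bd/n$. \qed

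\subsubsection{Proof of Theorem~\ref{th:exact}}\label{pf:exact}

Under (A), $\mathcal P\le\Psi(Q,(2\pi\sigma_0)^{-1})<\infty$. By Theorem~\ref{th:lower}, it remains to show that the upper limit of the normalized maximal risk of $\hat f$ is at most $\mathcal P$.

Take a subsequence of integers $n$ and densities $f^{(n)}\in\cF(\beta,Q)$ along which this upper limit is attained. The class is relatively compact in $\mathbb L^2(\cercle)$, so we may assume that $f^{(n)}\to g$ in $\mathbb L^2(\cercle)$. Then $g$ is a density, $|g|_\beta^2\le Q$, and $d(f^{(n)})\to d(g)$ by (A).

Let $Q_1>Q-|g|_\beta^2$, and choose $k_0$ with $Q-\sum_{k\le k_0}k^{2\beta}\tau_k(g)<Q_1$. For large $n$,
\[
\sum_{k>k_0}k^{2\beta}\tau_k(f^{(n)})\le Q_1 .
\]
Let $\omega=\omega_n(Q_1,d(g))$. Take $\lambda_k=1$ for $k\le k_0$ and $\lambda_k=(1-(k/\omega)^\beta)_+$ for $k>k_0$. Since $\omega=o(n)$, this sequence is in $\mathcal L_n$ for large $n$. Using $\int_0^1(1-x^\beta)^2\dd x=2\beta^2/((\beta+1)(2\beta+1))$ and \eqref{eq:omega}, we obtain
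\begin{align*}
\mathcal R_n(\lambda,f^{(n)})&\le Q_1\omega^{-2\beta}+\frac{2d(f^{(n)})}n\Big(k_0+\frac{2\beta^2\omega}{(\beta+1)(2\beta+1)}\Big)\\
&=(1+o(1))\,\Psi(Q_1,d(g))\,n^{-\frac{2\beta}{2\beta+1}}.
\end{align*}
Theorem~\ref{th:oracle} applies with $H^2=Q+1/(2\pi)$, and its remainder is $o(n^{-2\beta/(2\beta+1)})$. The upper limit is thus at most $(1+\varepsilon)\Psi(Q_1,d(g))$. Letting $\varepsilon\downarrow0$ and $Q_1\downarrow Q-|g|_\beta^2$, we obtain the bound $\Psi(Q-|g|_\beta^2,d(g))$. This is $0$ if $|g|_\beta^2=Q$, and otherwise it is at most $\mathcal P$ by \eqref{eq:P}. \qed

\renewcommand{\refname}{Bibliography}
\begin{thebibliography}{99}

\bibitem{Burkholder} Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.

\bibitem{CT} Cavalier, L., \& Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. \emph{Math. Methods Statist.} 10, 247--282.

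\bibitem{Conanec} Conanec, N. (2025). Nonparametric estimation for censored circular data. arXiv:2508.06150.

\bibitem{CLP} Conanec, N., Lacour, C., \& Pham Ngoc, T. M. (2025). Nonparametric optimal density estimation for censored circular data. arXiv:2512.07380.

\bibitem{Ef85} Efromovich, S. (1985). Nonparametric estimation of a density of unknown smoothness. \emph{Theory Probab. Appl.} 30, 557--568.

\bibitem{Ef01} Efromovich, S. (2001). Density estimation under random censorship and order restrictions: from asymptotic to small samples. \emph{J. Amer. Statist. Assoc.} 96, 667--684.

\bibitem{Ef04} Efromovich, S. (2004). Density estimation for biased data. \emph{Ann. Statist.} 32, 1137--1161.

\bibitem{Efron} Efron, B. (1967). The two sample problem with censored data. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 4, 831--853.

\bibitem{GL} Gill, R. D., \& Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

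\bibitem{GLR} Gill, R. D., van der Laan, M. J., \& Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. \emph{Proc. First Seattle Symposium in Biostatistics}, Springer, 255--294.

\bibitem{HR} Heitjan, D. F., \& Rubin, D. B. (1991). Ignorability and coarse data. \emph{Ann. Statist.} 19, 2244--2253.

\bibitem{Huang} Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. \emph{Statist. Sinica} 9, 501--519.

\bibitem{JI} Jammalamadaka, S. R., \& Iyer, S. K. (2004). Approximate self consistency for middle-censored data. \emph{J. Statist. Plann. Inference} 124, 75--86.

\bibitem{JM03} Jammalamadaka, S. R., \& Mangalam, V. (2003). Nonparametric estimation for middle-censored data. \emph{J. Nonparametr. Stat.} 15, 253--265.

\bibitem{JM09} Jammalamadaka, S. R., \& Mangalam, V. (2009). A general censoring scheme for circular data. \emph{Stat. Methodol.} 6, 280--289.

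\bibitem{MJ} Mardia, K. V., \& Jupp, P. E. (2000). \emph{Directional Statistics}. Wiley.

\bibitem{Pinelis} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

\bibitem{Pinsker} Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 120--133.

\bibitem{Rigollet} Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. \emph{Bernoulli} 12, 351--370.

\bibitem{SD} Satten, G. A., \& Datta, S. (2001). The Kaplan--Meier estimator as an inverse-probability-of-censoring weighted average. \emph{Amer. Statist.} 55, 207--210.

\bibitem{Turnbull} Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. \emph{J. Roy. Statist. Soc. Ser. B} 38, 290--295.

\bibitem{YWL} Yu, Q., Wong, G. Y. C., \& Li, L. (2001). Asymptotic properties of self-consistent estimators with mixed interval-censored data. \emph{Ann. Inst. Statist. Math.} 53, 469--486.

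\end{thebibliography}

\end{document}
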